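# THE EFFECTIVE TENSORS OF PERIODIC NETWORKS OF ELASTIC STRINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider static problems on periodic networks of straight elastic strings in $\mathbf R^d$ and ask which effective energies, per unit volume of material, can be produced by changing the graph. We show that, up to closure, the incidence matrix in the cell problem may be replaced by an arbitrary real matrix. This holds for every convex string law with superlinear power growth, and connected networks of identical strings with nodes of degree three suffice. The networks are embedded if $d\ge3$. If $d=2$, strings are allowed to cross without being joined. For linear strings this solves the G-closure problem: the closure of the set of effective tensors is the compact convex set given by the div-curl relations, and the translation bounds describe it completely. For strings with a longitudinal and a smaller transverse stiffness we determine all bulk and shear moduli of isotropic tensors in this closure, and hence the exact range of the Poisson ratio. We also determine the closure for uniformly prestressed networks and for trusses, with cross-sections and degrees unrestricted.

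## 1. INTRODUCTION

Vector-valued differential equations on metric graphs serve as models of nets, foams and lattice materials, see e.g. Lagnese, Leugering and Schmidt [12]. The behavior of such a structure depends on its graph as much as on its material. Leugering and Sokolowski [13] computed the sensitivity of the energy of a string network when a node is replaced by a small subgraph. One of their motivations was the design of networks with a negative Poisson ratio, and their examples led them to suggest that hexagonal structures are optimal. A topological derivative compares a graph with nearby graphs. The question behind it is global: given the strings and the amount of material, which bulk properties can be reached by any change of topology at all? In the theory of composites this is called the G-closure problem, see Milton [14].

Several parts of the answer are known. If the amount of material is free and mechanisms are available, every nonnegative elasticity tensor can be approached, see Milton and Cherkaev [15] and Camar-Eddine and Seppecher [7]. For finite spring networks see Milton and Seppecher [16]. These constructions do not control the weight, and a connected network of strings with positive transverse stiffness has no mechanisms. At given weight, the stiffest structures were studied by Bourdin and Kohn [4] and by Gurtner and Durand [11]. For particular lattices see Norris [17], and for mixtures on a fixed lattice see Braides and Francfort [5]. For continua, the classical bounds come from the div-curl relations, see Tartar [18], and the classical constructions are laminates. A gap remains between the two in general. See Bogdan [3] for recent examples in which laminates fail, and for the closure in the case of a solid with voids.

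In this paper we show that for networks no gap remains. The reason is that, up to closure, it is no restriction that the matrix in the cell problem be the incidence matrix of a graph (Theorems 2.1 and 3.1). The search over all topologies then becomes, for linear strings, a convex problem of fixed finite dimension (Theorems 4.1 and 5.1). We solve it explicitly for the bulk and shear moduli of isotropic tensors (Theorem 6.1). To our knowledge, these sets have not been determined before. All results are static. In the plane they allow strings to cross, except for the result on trusses.

The construction uses known ideas. We project a slab of a higher-dimensional lattice, as in de Bruijn's cut-and-project method [9]. The cross-sections are values of smoothed box splines, and Lemma 2.1 is a form of the differentiation formula for these, see [8]. Closest in spirit are the results of Burago and Ivanov [6] and of De Rosa, Lei and Young [10], who construct chains with a prescribed distribution of tangent planes from the obvious linear condition alone. Replacing a geometry by abstract subspaces is familiar from [14], and the converse step in Theorem 4.1 resembles the realization arguments of Pick interpolation [1].

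We fix some notation. Let $d\ge2$ and $p\ge1$, let $S$ be the unit sphere of $\mathbf R^d$, and put $\mathbb M=\mathbf R^{p\times d}$. Standard basis vectors are denoted by $\varepsilon_k$. For a symmetric operator $K$ we write $K[\xi]=K\xi\cdot\xi$.

A *string law* is a continuous function $\phi:S\times\mathbf R^p\to[0,\infty)$, convex in its second argument, with $\phi(-e,-\xi)=\phi(e,\xi)$. It is the energy density of a string with direction $e$ whose displacement has derivative $\xi$. We call it *coercive* if

$$\phi(e,\xi)\ge c|\xi|^q-C\qquad\text{for some } q>1,\ c>0,\ C\ge0. \tag{1.1}$$

An example is the geometrically nonlinear law $(|\lambda e+\xi|-1)_+^2$. *Linear strings* have $\phi(e,\xi)=K(e)[\xi]$, with $K$ continuous, even and positive definite. We omit the factor $1/2$. The main example is the model of [13] with equal transverse stiffnesses:

$$p=d,\qquad K=K_{\kappa,\kappa^\perp},\qquad \kappa>\kappa^\perp>0,\qquad K_{x,y}(e):=x\,e\otimes e+y\,(I-e\otimes e). \tag{1.2}$$

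A *network* $G$ is an infinite graph, possibly with multiple edges, whose nodes are placed in $\mathbf R^d$ periodically with respect to a lattice. There are finitely many classes $J\in\mathcal J$ of nodes and $i\in\mathcal I$ of edges modulo this lattice. The edges of class $i$ are segments with direction $e_i\in S$, length $\ell_i>0$ and cross-section $a_i>0$. Edges interact only through common nodes. We put $d_{iJ}=1$ if they end in class $J$, $d_{iJ}=-1$ if they start there, and $d_{iJ}=0$ if they do both or neither. The *effective energy* per unit volume of material is

$$\mathcal E_G(F)=\inf_{u_J\in\mathbf R^p}\sum_{i\in\mathcal I}w_i\,\phi\Big(e_i,\;Fe_i+\frac1{\ell_i}\sum_{J}d_{iJ}u_J\Big),\qquad w_i=\frac{a_i\ell_i}{\sum_ka_k\ell_k},\quad F\in\mathbb M. \tag{1.3}$$

This is the cell problem for displacements $Fx+u$ with $u$ continuous and periodic. For linear strings its Euler equations are the Kirchhoff conditions. By convexity it suffices to take $u$ affine on each edge, and enlarging the period does not change (1.3).

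**Definition 1.1.** A network is *proper* if it is simple and connected, distinct nodes have distinct positions, and edges meet only in common nodes. If $d=2$, we also allow edges to cross transversally at interior points, where they are not joined. A proper network is *regular* if all nodes have degree three and all cross-sections are equal.

## 2. CELL PROBLEMS WITH AN ARBITRARY INCIDENCE MATRIX

The topology enters (1.3) only through the rows $h_i=\ell_i^{-1}(d_{iJ})_{J\in\mathcal J}$. A nonzero row has exactly two nonzero entries, and they are opposite. We drop this restriction.

**Definition 2.1.** A *scheme* is a compactly supported probability measure $\mu$ on $S\times\mathbf R^m$, for some $m\ge0$. Its energy is

$$\mathcal E_\mu(F)=\inf_{Y\in\mathbf R^{p\times m}}\int\phi(e,Fe+Yh)\,d\mu(e,h). \tag{2.4}$$

The scheme is *rational* if

$$\mu=\sum_{i=1}^Nw_i\,\delta_{(t_i/|t_i|,\;n_i/|t_i|)},\qquad w_i>0,\quad t_i\in\mathbf Z^d\setminus\{0\},\quad n_i\in\mathbf Z^m. \tag{2.5}$$

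Every network defines the scheme $\sum_iw_i\delta_{(e_i,h_i)}$, which has the same energy. The columns of $Y$ are then the $u_J$. A general scheme describes strings coupled by weightless ideal levers. The next lemma allows us to build such levers from the strings themselves.

**Lemma 2.1.** *Let $n_1,\dots,n_N\in\mathbf Z^m$. There are finitely supported functions $c_i:\mathbf Z^m\to[0,1]$ with $\sum_\alpha c_i(\alpha)=1$ and the following property. For every $u:\mathbf Z^m\to\mathbf R^p$ there is $Y\in\mathbf R^{p\times m}$ such that*

$$\sum_\alpha c_i(\alpha)\big(u(\alpha+n_i)-u(\alpha)\big)=Yn_i,\qquad i=1,\dots,N. \tag{2.6}$$

*Proof.* Let $\chi\ge0$ be a mollification of the indicator function of $[0,1)^m$, so that $\chi\in C_c^\infty$ and $\sum_\alpha\chi(y-\alpha)=1$. Put

$$c_i(\alpha)=\int_{[0,1]^{N-1}}\chi\Big(\sum_{j\ne i}\vartheta_jn_j-\alpha\Big)\,d\vartheta .$$

These weights are nonnegative, finitely supported and sum to one. Given $u$, define

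$$\tilde u(y)=\sum_\alpha\chi(y-\alpha)u(\alpha),\qquad Y=\int_{[0,1]^N}\nabla\tilde u\Big(\sum_j\vartheta_jn_j\Big)\,d\vartheta .$$

Then $Yn_i$ is the integral of the derivative of $\tilde u(\sum_j\vartheta_jn_j)$ with respect to $\vartheta_i$. Integrating first in $\vartheta_i$ gives

$$Yn_i=\int_{[0,1]^{N-1}}\big(\tilde u(y+n_i)-\tilde u(y)\big)\,d\vartheta,\qquad y=\sum_{j\ne i}\vartheta_jn_j .$$

Since $n_i$ is integral, the integrand equals $\sum_\alpha\chi(y-\alpha)(u(\alpha+n_i)-u(\alpha))$. This proves (2.6). □

**Example 2.1.** Let $m=1$, $n_1=2$ and $n_2=3$. One may take $c_1$ uniform on $\{0,1,2\}$ and $c_2$ uniform on $\{0,1\}$. Then (2.6) holds with $6Y=u(3)+u(4)-u(0)-u(1)$. The five edges form a cycle which acts as a lever with ratio $2:3$. The lemma produces all the linear relations among the $n_i$ at once.

Now let $\mu$ be given by (2.5). Choose a finite set $\mathcal A\subset\mathbf Z^m$ that contains $\alpha$ and $\alpha+n_i$ whenever $c_i(\alpha)>0$. We define a $\mathbf Z^d$-periodic network $G(\mu)$ as follows. Its nodes are the pairs $(z,\alpha)\in\mathbf Z^d\times\mathcal A$, and $(z,\alpha)$ is placed at $z$. Whenever $c_i(\alpha)>0$, we join $(z,\alpha)$ to $(z+t_i,\alpha+n_i)$ by an edge of cross-section $w_ic_i(\alpha)/|t_i|$.

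**Theorem 2.1.** *If $\mu$ is a rational scheme, then $\mathcal E_{G(\mu)}=\mathcal E_\mu$ for every string law.*

*Proof.* The volume per period is $\sum_{i,\alpha}w_ic_i(\alpha)=1$. With $e_i=t_i/|t_i|$ we therefore have

$$\mathcal E_{G(\mu)}(F)=\inf_u\sum_iw_i\sum_\alpha c_i(\alpha)\,\phi\Big(e_i,\;Fe_i+\frac{u(\alpha+n_i)-u(\alpha)}{|t_i|}\Big).$$

The choice $u(\alpha)=Y\alpha$ gives $\mathcal E_{G(\mu)}\le\mathcal E_\mu$. For an arbitrary $u$, extended by zero outside $\mathcal A$, take $Y$ from Lemma 2.1. By Jensen's inequality the inner sum is at least $\phi(e_i,Fe_i+Yn_i/|t_i|)$. This gives the reverse inequality. □

## 3. A NETWORK WITH A HOLE AT EACH NODE

The network $G(\mu)$ has coinciding nodes, large degrees and unequal cross-sections. We remove these features by a sequence of approximations. All energies are finite convex functions of $F$, so pointwise convergence to such a function is locally uniform. Closures refer to this topology.

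**Lemma 3.1.** *If $\phi$ is coercive, the energy of every scheme is a limit of energies of rational schemes.*

*Proof.* Replacing $\mathbf R^m$ by a subspace, we may assume that the vectors $h$ in the support of $\mu$ span $\mathbf R^m$. The points allowed in (2.5) are dense in $S\times\mathbf R^m$. Hence there are rational schemes $\mu_k$, supported in a fixed compact set, that converge weakly to $\mu$. The integrals in (2.4) converge locally uniformly in $Y$. Moreover $\int|Yh|^q\,d\mu_k\ge c'|Y|^q$ for large $k$, with $c'>0$. By (1.1) the minimizers stay bounded, and so the minima converge. □

Next we *brace* $G(\mu)$. For all $z\in\mathbf Z^d$, $\alpha,\beta\in\mathcal A$ and $t\in\{-1,0,1\}^d\setminus\{0\}$, we join $(z,\alpha)$ and $(z+t,\beta)$ by an edge of cross-section $\eta>0$. We then merge edges with the same two nodes by adding their cross-sections. The resulting network $G^\eta(\mu)$ is simple and connected. For fixed $u$, the new edges contribute a nonnegative energy proportional to $\eta$, and their volume is $O(\eta)$. Thus, for every string law,

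$$\mathcal E_{G^\eta(\mu)}\to\mathcal E_\mu\qquad\text{as }\eta\to0. \tag{3.7}$$

**Lemma 3.2.** *Consider a simple connected network with period lattice $L\mathbf Z^d$. It is proper for almost every periodic placement of its nodes in which all edges are shorter than $L/2$.*

*Proof.* Outside a countable union of null sets of placements, any set of at most $d+1$ nodes of different classes is affinely independent. In particular, distinct nodes have distinct positions.

Suppose that two edges meet. Their nodes are then at mutual distance less than $L$, so distinct ones belong to different classes. If $d\ge3$, these three or four nodes are affinely independent, and the edges meet only in a common node. If $d=2$, no three of them are collinear, and the only other possibility is a transversal crossing at interior points. □

The last step is the operation studied in [13], in which a node is opened into a small cycle.

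**Lemma 3.3.** *Let $\phi$ be coercive and let $G$ be a connected $\mathbf Z^d$-periodic network. Then $\mathcal E_G$ is a limit of energies of regular networks.*

*Proof.* Since $\phi\ge0$, the energy is continuous in the positive numbers $a_i$. It depends only on their ratios, so we may assume that they are integers not less than $3$. We replace each edge by $a_i$ copies of cross-section one. All degrees are now at least three.

Fix an integer $L>2\max_i\ell_i+4$. Replace each node of degree $k$ by a cycle with $k$ nodes, and attach one of the old edges to each new node. The edges of the cycles also have cross-section one. Place the new nodes within distance $\delta<1$ of the old node, and do all this $L\mathbf Z^d$-periodically. The new graph is simple and connected, with all degrees equal to three. By Lemma 3.2 the placement can be chosen so that we obtain a regular network $G_\delta$. As $\delta\to0$, its volume per period tends to that of $G$.

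If $u$ is constant on each cycle, the cycles contribute energy $O(\delta)$. Hence $\limsup\mathcal E_{G_\delta}(F)\le\mathcal E_G(F)$.

Conversely, let $u_\delta$ be a minimizer for $G_\delta$. Its energy is bounded. By (1.1), its increment along an edge of length $\ell$ and direction $e$ satisfies

$$|\ell Fe+\Delta u_\delta|^q\le C'\ell^{q-1}.$$

The increments are therefore bounded on the old edges and tend to zero on the cycles. Take a sequence of values of $\delta$ realizing the lower limit. The graph is connected, so after subtracting constants a subsequence of $u_\delta$ converges to a function that is constant on each cycle. This function is admissible for $G$ with period $L\mathbf Z^d$. Dropping the nonnegative energy of the cycles, we obtain $\liminf\mathcal E_{G_\delta}(F)\ge\mathcal E_G(F)$. □

Every network defines a scheme. Combining Lemma 3.1, (3.7) and Lemma 3.3 for the converse, we have proved the following.

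**Theorem 3.1.** *Let $\phi$ be a coercive string law. The energies of regular networks, the energies of all networks and the energies (2.4) of all schemes have the same closure.*

## 4. THE SET OF EFFECTIVE TENSORS

In this section and the next we consider linear strings. Then $\mathcal E_G(F)=Q_G[F]$ and $\mathcal E_\mu(F)=Q_\mu[F]$, where the *effective tensors* $Q_G$ and $Q_\mu$ are symmetric operators on $\mathbb M$. Let $\mathcal G$ be the closure of the set of all $Q_G$. By Theorem 3.1, regular networks give the same closure, and $\mathcal G$ contains every $Q_\mu$.

To treat all loads $F$ together, we use the space $\mathbb W$ of linear maps $\mathbb M\to\mathbf R^p$, with the Hilbert–Schmidt product $\langle\cdot,\cdot\rangle$. Its dimension is $p^2d$. For $e\in S$ we define $\hat e\in\mathbb W$ by $\hat eF=Fe$.

**Theorem 4.1.** *For linear strings, $Q\in\mathcal G$ if and only if there are finitely many triples $(e_i,\sigma_i,W_i)\in S\times[0,1]\times\mathbb W$ such that, with $\Phi_i=K(e_i)(\sigma_i\hat e_i+W_i)$,*

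$$\sum_i\sigma_i^2=1,\qquad\sum_i\Phi_i\otimes W_i=0\ \text{ in }\mathbb W\otimes\mathbb W,\qquad\sum_i\sigma_i\,\hat e_i^{\,*}\Phi_i=Q. \tag{4.8}$$

*At most $p^4d^2+p^2d^2+1$ triples are needed. The set $\mathcal G$ is compact and convex.*

The middle condition is the div-curl relation. It says that each component of the force, under any load, is orthogonal to each component of the corrector strain, under any load.

*Proof.* Let $\mathcal G'$ be the set defined by (4.8). Each summand is homogeneous of degree two in $(\sigma_i,W_i)$. Hence $\mathcal G'$ is convex, and Carathéodory's theorem for cones gives the bound on the number of triples. The trace of the middle condition reads

$$\sum_i\langle K(e_i)W_i,W_i\rangle=-\sum_i\sigma_i\langle K(e_i)\hat e_i,W_i\rangle .$$

By the Cauchy–Schwarz inequality, $\sum_i|W_i|^2$ is bounded by a constant depending only on $K$. Thus $\mathcal G'$ is compact. The middle condition also gives $\sum_iW_i^*\Phi_i=0$. In its presence the last condition is therefore equivalent to

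$$Q=\sum_i(\sigma_i\hat e_i+W_i)^*K(e_i)(\sigma_i\hat e_i+W_i). \tag{4.9}$$

Let $G$ be a network. Choose a minimizer $Y(F)$ for its scheme that is linear in $F$, and put $\sigma_i=\sqrt{w_i}$ and $W_iF=\sigma_iY(F)h_i$. The Euler equation is $\sum_i\sigma_i(\Phi_iF)\otimes h_i=0$. Applying $Y(F')$ to the second factor gives $\sum_i(\Phi_iF)\otimes(W_iF')=0$ for all $F,F'$, which is the middle condition. Formula (4.9) holds for $Q_G$ by definition. Hence $\mathcal G\subset\mathcal G'$.

Conversely, assume (4.8). Let $\mathbb H\subset\mathbb W$ be the span of the $W_i$, identified with some $\mathbf R^m$. For real numbers $\sigma'=(\sigma_i')$ put

$$R_{\sigma'}[F]=\min_{Y:\,\mathbb H\to\mathbf R^p\text{ linear}}\ \sum_iK(e_i)\big[\sigma_i'Fe_i+Y(W_i)\big]. \tag{4.10}$$

The part that is quadratic in $Y$ is positive definite and independent of $\sigma'$. So $R_{\sigma'}$ is continuous in $\sigma'$.

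For $\sigma'=\sigma$, the evaluation map $Y(W)=WF$ solves the Euler equation, because $\sum_i(\Phi_iF)\otimes W_i=0$. By (4.9), $R_\sigma=Q$. If all $\sigma_i'>0$ and $\sum_i\sigma_i'^2=1$, then $R_{\sigma'}$ is the tensor of the scheme

$$\mu_{\sigma'}=\sum_i\sigma_i'^2\,\delta_{(e_i,\;W_i/\sigma_i')}, \tag{4.11}$$

and so belongs to $\mathcal G$. Letting $\sigma'\to\sigma$ gives $Q\in\mathcal G$. □

**Remark 4.1.** For the law (1.2), the conditions (4.8) are polynomial in a bounded number of variables. By the Tarski–Seidenberg theorem, $\mathcal G$ is semialgebraic, and membership is decidable for algebraic data.

**Example 4.1.** For (1.2) with $d=2$, membership is a single semidefinite feasibility problem. Regard $e_i$ as a complex number of modulus one and put $X_i=(\sigma_i,W_i)\in\mathbf R^9$. The sign of $X_i$ is immaterial. The conditions (4.8) are linear in the moments
$$M_k=\sum_ie_i^kX_iX_i^T,\qquad|k|\le4.$$
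Complex symmetric matrices with $M_{-k}=\overline{M_k}$ have this form if and only if the $45\times45$ block Toeplitz matrix $(M_{j-k})_{j,k=0}^4$ is positive semidefinite. Indeed, by the matrix Carathéodory–Toeplitz theorem [2], this condition characterizes the moments of finitely supported measures on the circle with Hermitian positive semidefinite weights. Since $M_k^T=M_k$, the weights may be replaced by their real parts.

## 5. TOPOLOGICAL SENSITIVITY AND GLOBAL OPTIMALITY

Let $\Xi$ be any symmetric operator on $\mathbb M$, and consider the merit function $\operatorname{tr}(\Xi Q_G)$. An indefinite $\Xi$ asks for a network that is stiff under some loads and soft under others. For a linear map $T:\mathbb W\to\mathbb W$ put

$$\mathcal T_{\Xi,T}(e,W)=\big\langle K(e)(\hat e+W),\;\hat e\,\Xi+TW\big\rangle . \tag{5.12}$$

This expression generalizes a topological derivative. Join two nodes of a connected network by a thin string of direction $e$, and let $WF$ be the difference quotient of the corrector between these nodes. By (1.3), the derivative of the merit function with respect to the volume fraction of the new string is $\mathcal T_{\Xi,T}(e,W)-\operatorname{tr}(\Xi Q_G)$, with $TW=W\Xi$. Its sign gives only a necessary condition for optimality. We obtain a necessary and sufficient one by leaving $T$ free and testing all pairs $(e,W)$.

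**Theorem 5.1.** *For linear strings and every symmetric $\Xi$,*

$$\max_{Q\in\mathcal G}\operatorname{tr}(\Xi Q)=\inf_T\ \sup_{e\in S,\;W\in\mathbb W}\mathcal T_{\Xi,T}(e,W). \tag{5.13}$$

*Proof.* The triples of a network have $\sigma_i>0$, and (4.8) gives $\sum_i\langle\Phi_i,TW_i\rangle=0$. Hence

$$\operatorname{tr}(\Xi Q_G)=\sum_i\sigma_i^2\,\mathcal T_{\Xi,T}(e_i,W_i/\sigma_i)\le\sup\mathcal T_{\Xi,T}.$$

This inequality passes to the closure.

Now let $\lambda$ exceed the left side of (5.13). Let $\mathcal C$ be the convex hull of the points

$$\big(\Phi\otimes W,\ \sigma\langle\Phi,\hat e\,\Xi\rangle-\lambda\sigma^2\big),\qquad\Phi=K(e)(\sigma\hat e+W),$$

where $e\in S$, $\sigma\ge0$ and $\sigma^2+|W|^2=1$. This set is compact.

Consider a convex combination of such points whose first component vanishes. Not all its $\sigma$'s are zero, since otherwise that component would have positive trace. After rescaling, it satisfies (4.8) for some $Q\in\mathcal G$. Its second component is then a positive multiple of $\operatorname{tr}(\Xi Q)-\lambda<0$. Thus $\mathcal C$ is disjoint from the closed ray $\{0\}\times[0,\infty)$.

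Strict separation gives a linear functional that is negative on $\mathcal C$ and has a coefficient $c\ge0$ in the second component. By compactness we may increase $c$ slightly, and then normalize it to $1$. Write the functional on the first component as $\Phi\otimes W\mapsto\langle\Phi,TW\rangle$. Dividing by $\sigma^2>0$, we find $\mathcal T_{\Xi,T}<\lambda$ on all of $S\times\mathbb W$. □

**Remark 5.1.** The inequalities $\operatorname{tr}(\Xi Q)\le\sup\mathcal T_{\Xi,T}$ are the network form of the translation bounds [14, 18]. Since $\mathcal G$ is closed and convex, a symmetric $Q$ that satisfies all of them belongs to $\mathcal G$.

## 6. ISOTROPIC TENSORS AND THE POISSON RATIO

We now take the law (1.2). Let $F_1,\dots,F_D$, with $D=(d+2)(d-1)/2$, be an orthonormal basis of the trace-free symmetric matrices. For any $Q$ put

$$b=Q[I],\qquad s=\frac dD\sum_kQ[F_k]. \tag{6.14}$$

We call $Q$ *isotropic* if $Q[RFR^T]=Q[F]$ for all $R\in O(d)$. In that case the bulk modulus is $b/d^2$, the shear modulus is $s/(2d)$, and the Poisson ratio is
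$$\nu=\frac{b-s}{(d-1)b+s}.$$
There is a third modulus, on skew matrices, which we leave free. Put

$$\theta_1=\frac2{d+2},\qquad\theta_2=\frac d{(d+2)(d-1)},\qquad A_j=\theta_j\kappa+(1-\theta_j)\kappa^\perp,\qquad\frac1{H_j}=\frac{\theta_j}\kappa+\frac{1-\theta_j}{\kappa^\perp}.$$

The means $A_j$ and $H_j$ lie strictly between $\kappa^\perp$ and $\kappa$. From the identity
$$\sum_k(\xi\cdot F_k\zeta)^2=\tfrac12|\xi|^2|\zeta|^2+\big(\tfrac12-\tfrac1d\big)(\xi\cdot\zeta)^2$$
we obtain

$$\frac dD\sum_kF_k^2=I,\qquad\frac dD\sum_kF_kKF_k=K_{A_1,A_2},\qquad\frac dD\sum_kF_kK^{-1}F_k=K_{1/H_1,1/H_2}. \tag{6.15}$$

**Theorem 6.1.** *For the law (1.2), the pairs $(b,s)$ of the isotropic tensors in $\mathcal G$ are exactly those with*

$$0\le b\le\kappa,\qquad\frac{H_1}\kappa\,b\le s\le\Psi(b):=\left(\frac1{A_1}+\frac{\kappa^\perp}{A_2}\Big(\frac1b-\frac1\kappa\Big)\right)^{-1}, \tag{6.16}$$

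*where $\Psi(0)=0$.*

*Proof.* We first prove (6.16) for every network, isotropic or not. It then holds on $\mathcal G$ by continuity.

Consider families $\zeta=(\zeta_i)$ of vectors in $\mathbf R^d$, with the product $(\zeta,\zeta')=\sum_iw_i\,\zeta_i\cdot\zeta_i'$. The family $\mathbf e=(e_i)$ has norm one, and $K_{x,y}\mathbf e=x\mathbf e$. Let $U$ be the space of all families $(Yh_i)$. Both $U$ and $U^\perp$ are invariant under multiplication by constant matrices, and

$$Q_G[F]=\min_{\zeta\in F\mathbf e+U}(K\zeta,\zeta)=\max_{j\in U^\perp}\big\{2(j,F\mathbf e)-(K^{-1}j,j)\big\}. \tag{6.17}$$

Testing with $\mathbf e$ gives $0\le b\le\kappa$. Let $\zeta$ be the minimizer for $F=I$, and put $j=K\zeta\in U^\perp$. Then
$$b=(K^{-1}j,j)=(j,\mathbf e)=\kappa(\zeta,\mathbf e).$$

For the lower bound, test the maximum for $F_k$ with $yF_kj$, where $y\in\mathbf R$. We use (6.15) and the inequality $K_{1/H_1,1/H_2}\le(\kappa/H_1)K^{-1}$ to get

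$$s\ge2yb-y^2\frac\kappa{H_1}b .$$

The choice $y=H_1/\kappa$ gives the lower bound.

For the upper bound, put $x=b/\kappa$ and write $\zeta=x\mathbf e+\zeta^0$. Then $\zeta^0\perp\mathbf e$ and $(K\zeta^0,\zeta^0)=\kappa x(1-x)$. Test the minimum for $F_k$ with $F_k(\mathbf e+y(\zeta-\mathbf e))$. We use (6.15) and $K_{A_1,A_2}\le(A_2/\kappa^\perp)K$ to get

$$s\le A_1\big(1-y(1-x)\big)^2+y^2\,\frac{A_2}{\kappa^\perp}\,\kappa x(1-x).$$

The minimum of the right side over $y$ is $\Psi(b)$.

We turn to attainment. The isotropic elements of $\mathcal G$ form a compact convex set. It therefore suffices to find isotropic schemes for the arc $s=\Psi(b)$, $0<b<\kappa$, and for the point $(\kappa,H_1)$.

For the arc, let $(e,f)$ be a uniformly distributed orthonormal pair in $\mathbf R^d$ and let $\gamma>0$. Take $m=d$, and let $\mu$ be the distribution of $(e,e+\gamma f)$. The minimizer $Y(F)$ is unique, linear in $F$, and commutes with conjugation by $O(d)$. Hence $Q_\mu$ is isotropic. By Schur's lemma, $Y(F)$ is a scalar multiple of $F$ on the multiples of $I$, and also on the trace-free symmetric matrices. With (6.15) this gives

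$$b=\min_y\big\{\kappa(1-y)^2+\kappa^\perp\gamma^2y^2\big\},\qquad s=\min_y\big\{A_1(1-y)^2+A_2\gamma^2y^2\big\}.$$

Thus $1/b=1/\kappa+1/(\kappa^\perp\gamma^2)$ and $1/s=1/A_1+1/(A_2\gamma^2)$. As $\gamma$ varies we obtain the whole arc.

For the point, let $e$ be uniformly distributed on $S$. Let the components of $h(e)$ be a basis of the spherical harmonics of degree three, and let $\mu$ be the distribution of $(e,h(e))$. These harmonics span an $O(d)$-invariant space, so $Q_\mu$ is isotropic.

For $\Sigma\in\mathbb M$, the function $K(e)^{-1}\Sigma e$ is an odd polynomial of degree at most three. On $S$ it therefore equals $Fe+Yh(e)$ for some $F$ and $Y$. The force $\Sigma e$ is orthogonal to $h$, so $Y$ is the minimizer for $F$, and $Q_\mu F=\int\Sigma e\otimes e\,d\mu=\Sigma/d$. It follows that $Q_\mu$ is invertible and

$$Q_\mu^{-1}[\Sigma]=d^2\int K(e)^{-1}[\Sigma e]\,d\mu . \tag{6.18}$$

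Taking $\Sigma=I$ gives $b=\kappa$. Taking $\Sigma=F_k$ and using (6.15) gives $s=H_1$. □

The quotient $b/\Psi(b)$ is affine and strictly increasing in $b$, and it tends to $\kappa^\perp/A_2$ as $b\to0$. Hence $b/s$ ranges over $(\kappa^\perp/A_2,\ \kappa/H_1]$. Inserting this into the formula for $\nu$, we obtain the following.

**Corollary 6.1.** *Assume (1.2) and put $\Lambda=\kappa/\kappa^\perp$. The Poisson ratios of the isotropic tensors in $\mathcal G$ with $b>0$ fill exactly the interval*

$$-\frac{\Lambda-1}{\Lambda+d^2+d-3}<\nu\le\frac{\Lambda-1}{(d-1)\Lambda+3}. \tag{6.19}$$

**Example 6.1.** For $d=3$ the interval is
$$-\frac{\Lambda-1}{\Lambda+9}<\nu\le\frac{\Lambda-1}{2\Lambda+3}.$$
Every ratio $\Lambda>1$ thus permits auxetic behavior. The value $\nu=-1/2$ occurs in $\mathcal G$ if and only if $\Lambda>11$.

**Example 6.2.** The regular honeycomb in the plane has two classes of nodes and three classes of edges, with $e_1+e_2+e_3=0$. Its tensor is isotropic, by hexagonal symmetry. The space $U^\perp$ consists of the triples with $j_1+j_2+j_3=0$, that is, of the triples $(\Sigma e_i)$. The maximum principle in (6.17) then gives (6.18), so $(b,s)=(\kappa,H_1)$. Hence the honeycomb has the largest Poisson ratio of all isotropic networks in the plane.

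## 7. OTHER CONSTRAINTS AND STRING LAWS

Let $p=d$. The transverse stiffness of a physical string comes from its tension, and it is natural to ask that this tension be in equilibrium. We call a network *balanced* if
$$\sum_ia_id_{iJ}e_i=0\qquad\text{for all }J.$$
This is the equilibrium condition for a uniform tension per unit cross-section. For the associated scheme it reads $\int e\otimes h\,d\mu=0$. Under the law (1.2), this holds if and only if $Y=0$ is a minimizer for $F=I$, that is, if and only if $Q_\mu[I]=\kappa$.

We also consider *trusses*, whose law $\phi(e,\xi)=(e\cdot\xi)^2$ is not coercive. In both cases we use the following lemma in place of Lemma 3.3.

**Lemma 7.1.** *Let $u$ be an $L\mathbf Z^d$-periodic displacement of the nodes of $G^\eta(\mu)$ with $e\cdot\Delta u=0$ on every edge. Then $u$ is constant.*

*Proof.* The bracing edges with $t=\varepsilon_1,\dots,\varepsilon_d$ show that $u(z,\alpha)$ is independent of $\alpha$. Its discrete Fourier coefficients satisfy
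$$(\exp(\mathrm i\,\xi\cdot t)-1)\;t\cdot\hat u(\xi)=0\qquad\text{for all }t\in\{-1,0,1\}^d.$$
For a nontrivial frequency choose $k$ with $\exp(\mathrm i\xi_k)\ne1$. Then $\hat u_k(\xi)=0$. For $l\ne k$, one of the choices $t=\varepsilon_l$ and $t=\varepsilon_l+\varepsilon_k$ makes the first factor nonzero. Hence $\hat u_l(\xi)=0$. □

Thus the kernel of the rigidity operator $u\mapsto(e_i\cdot\sum_Jd_{iJ}u_J)_i$ consists of the constants. For fixed $L$, this remains true for all nearby placements of the nodes.

**Theorem 7.1.** *For the law (1.2), the closure of the set of tensors of proper balanced networks is $\{Q\in\mathcal G:\ Q[I]=\kappa\}$.*

*Proof.* One inclusion was noted above. For the other, let $Q[I]=\kappa$ and take triples as in (4.8). Then $Y=0$ minimizes (4.10) for $\sigma'=\sigma$ and $F=I$, so $\sum_i\sigma_ie_i\otimes W_i=0$.

For the schemes (4.11), it follows that $\int e\otimes h\,d\mu_{\sigma'}\to0$ as $\sigma'\to\sigma$. Their second moment $\int h\otimes h\,d\mu_{\sigma'}=\sum_iW_i\otimes W_i$ is fixed and positive definite on $\mathbb H$. The proof of Lemma 3.1 therefore gives rational schemes $\mu_k$ and a constant $c>0$ with

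$$Q_{\mu_k}\to Q,\qquad P^k:=\int e\otimes h\,d\mu_k\to0,\qquad\int h\otimes h\,d\mu_k\ge cI .$$

By the last condition their minimizers are bounded. For all $j,l$, add an atom of mass $|P^k_{jl}|$ at $(\varepsilon_j,-\operatorname{sgn}(P^k_{jl})\varepsilon_l)$, and normalize. The schemes remain rational, their tensors change by $o(1)$, and now $Q_{\mu_k}[I]=\kappa$.

By Theorem 2.1, $G(\mu_k)$ is balanced. So is $G^\eta(\mu_k)$, since the bracing edges at a node come in opposite pairs.

Finally, take $L$ large and move the nodes slightly, as in Lemma 3.2, to obtain a proper network. The vectors $(a_i)$ that satisfy the balance equations form the kernel of the transposed rigidity operator. By Lemma 7.1 this operator has locally constant rank, so its kernel varies continuously. A small change of the positive cross-sections therefore restores the balance. The tensor of a connected network is continuous in positions and cross-sections, and (3.7) completes the proof. □

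**Example 7.1.** By Theorems 6.1 and 7.1, the isotropic limits of balanced networks have exactly the moduli $b=\kappa$ and $H_1\le s\le A_1$. In particular they are never auxetic. By Example 6.2, among isotropic balanced networks in the plane with the same amount of material, the honeycomb stores the least energy under every symmetric strain. This is one precise sense in which hexagonal structures are optimal, as suggested in [13, Example 6.3].

For a probability measure $\rho$ on $S$, put $C_\rho[F]=\int(e\cdot Fe)^2\,d\rho$. This is the affine upper bound for trusses, see [4, 11]. The next result is a counterpart, for trusses, of the description of porous solids in [3, Theorem 8].

**Theorem 7.2.** *For the truss law, the closure of the set of tensors of proper networks consists of the symmetric $Q$ with $0\le Q\le C_\rho$ for some $\rho$. If $d=2$, networks without crossings suffice.*

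*Proof.* The stated set is closed, and the choice $u=0$ in (1.3) shows that it contains every $Q_G$.

Conversely, let $0\le Q\le C_\rho$. By Carathéodory's theorem we may take $\rho=\sum_iw_i\delta_{e_i}$, with $w_i>0$. Identify $\mathbb M/\ker C_\rho$, with the scalar product $C_\rho$, with $\mathbf R^m$, and write $\bar F$ for the class of $F$. There are vectors $g_i\in\mathbf R^m$ and a symmetric matrix $0\le B\le I$ with

$$e_i\cdot Fe_i=g_i\cdot\bar F,\qquad\sum_iw_i\,g_i\otimes g_i=I,\qquad Q[F]=B[\bar F].$$

Put $g_i^\pm=(\sqrt{I-B}\pm\sqrt B)g_i$. Then

$$\sum_{i,\pm}\frac{w_i}2\big(e_i\cdot Fe_i+g_i^\pm\cdot y\big)^2=|\bar F|^2+2\sqrt{I-B}\,\bar F\cdot y+|y|^2, \tag{7.20}$$

and the minimum of this expression over $y\in\mathbf R^m$ is $Q[F]$.

Choose an orthonormal basis $f_1,\dots,f_d$ of $\mathbf R^d$ with $f_1\cdot e_i\ne0$ for all $i$. For $\tau>0$, let $\mu_\tau$ be the normalization of the measure that has

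- mass $w_i/2$ at $(e_i,\ g_i^\pm/(f_1\cdot e_i))$, and
- mass $\tau$ at $(f_k,\ \tau^{-1}\varepsilon_l)$, for $2\le k\le d$ and $1\le l\le m$.

Write $Y=\sum_kf_k\otimes y_k$. The second group of atoms contributes
$$\tau^{-1}\sum_{k\ge2,\;l}(\tau f_k\cdot Ff_k+y_k\cdot\varepsilon_l)^2.$$
This is $O(\tau)$ if $y_2=\dots=y_d=0$, and it is bounded only if these vectors are $O(\sqrt\tau)$. The first group contributes (7.20) with $y=y_1$, up to errors $O(|y_2|+\dots+|y_d|)$ inside the squares. Hence $Q_{\mu_\tau}\to Q$ as $\tau\to0$.

For fixed $\tau$, the form $Y\mapsto\int(e\cdot Yh)^2d\mu_\tau$ is positive definite. As in Lemma 3.1, $Q_{\mu_\tau}$ is therefore a limit of tensors of rational schemes. By (3.7) it is a limit of tensors of braced networks. By Lemma 7.1 the tensor of a braced network is continuous under small movements of the nodes, and Lemma 3.2 makes the network proper.

If $d=2$, almost every placement also has no three edges through one crossing, since their six nodes would belong to different classes. We insert a node at each crossing. By Jensen's inequality this does not lower the energy. It does not raise it either: the two longitudinal components of the displacement of the new node can be chosen independently, by linear interpolation along the two bars. □

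**Remark 7.1.** The proof of Theorem 2.1 is unchanged if each atom of the scheme has its own string law. The construction thus applies to several materials and preserves their volume fractions exactly.

**Remark 7.2.** For $\kappa^\perp>0$, joining two crossing strings changes the energy in general. We do not know whether plane networks without crossings approach every element of $\mathcal G$, although all the bounds above apply to them. The design of band gaps, which is also raised in [13], is not addressed by the static cell problem.
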